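# Directed Information Rates of Short-Memory Markov Sources from Fewer Samples Than Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many frames are needed to estimate a directed information (DI) rate on a large alphabet. Consider $K$ streams, with $p$ symbols each, that jointly form a stationary Markov source of order $k<K$ with mixing time at most $p^{K-1}$. The basic case is a first-order pair. No proper subset of the streams is assumed to be Markov, so the DI can depend on the entire past. For fixed $K$ and $k$, large $p$, and small $\varepsilon\ge p^{-1/12}$, we prove that $\Theta(D/(\varepsilon\log p))$ frames are necessary and sufficient for root-mean-square error $\varepsilon$. Here $D=p^{K(k+1)}$ is the number of transition probabilities. The same holds for the transfer entropy rate. The upper bound comes from a general theorem on partially observed chains. For fixed $\delta$ and $\varepsilon$, from $O(S^2/\log S)$ steps of an $S$-state chain with mixing time at most $S^{1-\delta}$, one can fit a single chain that has the correct hidden Markov entropy rate, within $\varepsilon$, for every codebook whose cells contain at most $S^{1-\delta}$ states. In contrast, for first-order pairs and $p^3\le n=o(p^4)$ frames, shrinking the transition histogram toward the uniform law gives unbounded transfer entropy error, even with an oracle coefficient. The results are statistical, and we do not claim an efficient algorithm.

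**Index Terms**—Directed information, hidden Markov process, large alphabet, minimax estimation, shrinkage, transfer entropy.

## I. INTRODUCTION

Quantized audio and video features take many values, while a recording contains relatively few frames. A measure of directed dependence between two such streams must therefore be computed from a histogram in which most cells are empty. Chen, Hero, and Savarese [5] met this problem when they used Massey's directed information [16] to index video. Their remedy was James–Stein shrinkage, with the coefficient tuned to the mean-squared error of the DI. Their work raises a basic question. Can the DI be estimated accurately with fewer samples than parameters, and how few will do?

For the entropy of a single distribution the answer is known: one can save a logarithmic factor over the number of parameters, and no more [12], [26], [27]. The optimal estimators use the fact that entropy is a sum of one function over the cells of the histogram.

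The DI rate has no such form. Even if $(X_t,Y_t)$ is a first-order Markov chain, the target $Y$ is in general only a hidden Markov process. Its entropy rate, which is one term of the DI, depends on arbitrarily long products of blocks of the transition matrix [4]. The usual way to evaluate it is to run the prediction filter, which requires that matrix. With fewer samples than parameters, the matrix cannot be learned.

We show that the rate can be estimated nonetheless. The idea is to examine one transition at a time. The observed past and future act on that transition as two channels, one attached to each of its endpoints. These channels are unknown, but the relevant entropies can be estimated uniformly over all channels that could occur. Any transition law that reproduces these entropies can then replace the true law, one time step after another.

Our results are as follows.

1) From a sample that may be too small to learn an $S$-state chain, we fit one chain that gives the correct prediction entropies for all codebooks with small cells (Theorem 1). The data may be independent realizations of a nonstationary chain, or one record of a stationary chain that mixes sufficiently fast.

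2) For $K$ streams of joint Markov order $k<K$ and mixing time at most $p^{K-1}$, the DI and transfer entropy rates have sample complexity of order $p^{K(k+1)}/(\varepsilon\log p)$. This holds for large $p$ and small $\varepsilon\ge p^{-1/12}$ (Theorem 2).

3) For first-order pairs, there are sample sizes at which the error of our transfer entropy estimate tends to zero, while shrinkage toward the uniform law has unbounded error for every choice of coefficient (Theorem 3).

## II. RELATED WORK

Most theory for DI estimation keeps the alphabet fixed; see the survey [25]. Jiao *et al.* [11] built estimators from universal probability assignments and obtained convergence rates for Markov sources. Kontoyiannis and Skoularidou [13] found the limiting distribution of the plug-in estimator, whose limit is the DI rate when the target is itself Markov of the assumed order. Quinn *et al.* [20] gave sample bounds for DI graphs. Schamberg and Coleman [22] studied the bias that appears when the target is not Markov. Recently, Santana and Ferreira [21] proved concentration bounds for transfer entropy with unbounded memory, under coupling, non-nullness, and mixing conditions.

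On large alphabets, Paninski [18] showed that entropy can be estimated from a sublinear sample. The optimal sample size is due to Valiant and Valiant [26], and the minimax rate to Wu and Yang [27] and Jiao *et al.* [12]. A single fitted distribution can serve many symmetric functionals at once [1], [8], [26]. Shrinkage for entropy was proposed in [9], and the related Dirichlet smoothing is known to be suboptimal [7].

The closest result is that of Han *et al.* [6]. They proved that $S^2/\log S$ is the critical sample size for the entropy rate of a reversible $S$-state chain, for a range of relaxation times extending to about $S/\log^3S$. That rate is an average of row entropies, which they estimate separately. In our notation it corresponds to the identity codebook. The functionals treated here do not separate over rows and are not symmetric in the entries of a row. To our knowledge, their sample complexity on large alphabets has not been determined before.

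Several tools are borrowed. Extrapolating entropy estimates in the sample size is an established practice [24] related to the jackknife [10]. Our weights exploit polynomial approximation, as do [12] and [27]. The fitting step is a minimum-distance method in the spirit of [28]. The proofs use Maurey's sampling argument [19], a Lindeberg-type replacement, a block approximation of the kind used by Birch [3], and Billingsley's representation of a chain [2]. The lower bound is a reduction to [27].

## III. PROBLEM FORMULATION

Logarithms are natural, $[S]=\{1,\dots,S\}$ with $S\ge2$, and $\|\xi\|_{\rm rms}=(E\xi^2)^{1/2}$. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

Consider $K\ge2$ jointly stationary streams, each with $p$ symbols. Call two of them $X$ and $Y$, and let $W$ collect the others, so that $W$ is empty when $K=2$. A *frame* is $(X_t,Y_t,W_t)$. Write $X^t=(\dots,X_{t-1},X_t)$. The DI rate from $X$ to $Y$, causally conditioned on $W$ [14], [16], is

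$$\mathrm{DI}=H(Y_0\mid Y^{-1},W^0)-H(Y_0\mid Y^{-1},W^0,X^0).\tag{1}$$

Its delayed version, the transfer entropy rate [23], is

$$\mathrm{TE}=H(Y_0\mid Y^{-1},W^{-1})-H(Y_0\mid Y^{-1},W^{-1},X^{-1}).\tag{2}$$

We study both through a more general quantity. Let $\mathbf P$ be a Markov chain $Z_0,\dots,Z_M$ on $[S]$, not necessarily homogeneous. Let $\pi_t$ be the law of $Z_t$, and let $P_t$ be the law of $(Z_{t-1},Z_t)$, which we call a *pair law*. Assume that each $P_t$ has at most $D$ positive entries.

A *codebook* is a map $\phi$ defined on $[S]$, and its *cells* are the sets $\phi^{-1}(o)$. Let $\mathcal C_a$ consist of the pairs $(\phi,\psi)$ such that every cell of $\phi$ has at most $a$ states and $\psi$ is a function of $\phi$. The *prediction entropy* is

$$G_{\mathbf P}(\psi\mid\phi)=\frac1M\sum_{t=1}^M H\big(\psi(Z_t)\mid\phi(Z_0),\dots,\phi(Z_{t-1})\big).\tag{3}$$

We consider two sampling models.

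*Model A.* We observe $n$ independent realizations of $Z_0,\dots,Z_M$. This is the sampling scheme of [5]. Neither stationarity nor mixing is assumed.

*Model B.* We observe one record $Z_0,\dots,Z_n$ of a stationary chain with transition matrix $T$ and marginal $\pi$. Its *mixing time is at most $a$*, meaning that $T^a(z,\cdot)$ is within total variation distance $1/4$ of $\pi$ whenever $\pi(z)>0$. Here $G_{\mathbf P}$ denotes the limit of (3) as $M\to\infty$. In particular, $G_{\mathbf P}(\phi\mid\phi)$ is the entropy rate of the hidden Markov process $\phi(Z_t)$.

If the frames are Markov of order $k$, let $Z_t$ consist of the last $k$ frames. Then $S=p^{Kk}$, and we may take $D=p^{K(k+1)}$. Write $G(Y\mid YW)$ for the prediction entropy in which $\phi$ retains the streams $Y,W$ and $\psi$ retains the newest symbol of $Y$, and similarly for other sets of streams. The chain rule gives

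$$\begin{aligned}\mathrm{TE}&=G(Y\mid YW)-G(Y\mid XYW),\\ \mathrm{DI}&=G(YW\mid YW)-G(W\mid YW)-G(XYW\mid XYW)+G(XW\mid XYW).\end{aligned}\tag{4}$$

The codebooks $\phi$ in (4) have cells of size $p^k$ or $1$.

## IV. CONSTRUCTION OF THE ESTIMATOR

Fix an integer $1\le a\le S$, and assume that $\Lambda=n/(Sa)\ge3$. Set

$$L=\lceil\Lambda^{1/12}\rceil,\qquad d=1+\Big\lfloor\frac{\log\Lambda}{44}\Big\rfloor,\qquad J=2d-1,\qquad m=\lfloor n/J\rfloor.\tag{5}$$

Since $2J\le\Lambda$, we have $m\ge n/(2J)\ge Sa$. No attempt is made to optimize constants.

**Tests.** A channel with input in $[S]$ is *local* if each output has positive probability under at most $a$ inputs. It is *admissible* if it has at most $S^L$ outputs and is either local or deterministic.

A test is specified by two channels acting independently on a pair $(Z,Z')$. The first is admissible and produces $U$ from $Z$. The second produces $V_0,\dots,V_{2\ell-1}$ from $Z'$, where $1\le\ell\le L$. We require that each $V_i$ be a function of $V_{i+1}$ and that each channel $Z'\to V_i$ be admissible. The value of the test at a pair law $P$ is

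$$f(P)=\sum_{i=0}^{\ell-1}\big[H(U,V_{2i+1})-H(U,V_{2i})\big],\qquad (Z,Z')\sim P.\tag{6}$$

Let $\mathcal F$ be the set of all tests, and put $\Delta(P,Q)=\sup_{f\in\mathcal F}|f(P)-f(Q)|$.

**Extrapolation weights.** The shifted Legendre polynomials

$$\mathcal L_i(x)=\sum_{j=0}^i(-1)^{i+j}\binom ij\binom{i+j}jx^j$$

are orthogonal on $[0,1]$, with $\mathcal L_i(1)=1$ and $\int_0^1\mathcal L_i^2=1/(2i+1)$. Since $\binom{i+j}{j}\le2^{i+j}$, the absolute values of the coefficients of $\mathcal L_i$ sum to at most $6^i$. Define $c_1,\dots,c_J$ by

$$h(x)=\Big(\frac1{d^2}\sum_{i=0}^{d-1}(2i+1)\mathcal L_i(x)\Big)^2=\sum_{j=1}^Jc_jx^{j-1}.$$

Then $h\ge0$ and

$$\sum_jc_j=1,\qquad\int_0^1h=\frac1{d^2},\qquad\sum_j|c_j|\le36^{d-1}\le\Lambda^{1/12}.\tag{7}$$

**Procedure.** In Model A, let $\hat\pi_t$ be the empirical law of $Z_t$. For each $t=1,\dots,M$, do the following.

1) For $j=1,\dots,J$, form the empirical law $\hat P_{t,jm}$ of $(Z_{t-1},Z_t)$ from the first $jm$ realizations.

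2) Estimate the value of each test by $\hat F_t(f)=\sum_jc_jf(\hat P_{t,jm})$.

3) Among pair laws $Q$ with marginals $\hat\pi_{t-1}$ and $\hat\pi_t$, choose

$$Q_t\in\arg\min_Q\ \sup_{f\in\mathcal F}|f(Q)-\hat F_t(f)|.\tag{8}$$

The tests are uniformly bounded and equicontinuous, so the minimum exists. The marginals of consecutive $Q_t$ agree, so these pair laws define a Markov chain $\mathbf Q$. Our estimate of $G_{\mathbf P}$ is $G_{\mathbf Q}$.

In Model B the procedure is run once. Step 1 uses the first $jm$ transitions of the record. In step 3 both marginals equal the empirical law $\hat\pi$ of $Z_0,\dots,Z_{n-1}$, and $\mathbf Q$ is the resulting stationary chain.

The procedure uses neither $D$ nor a choice of codebook.

## V. MAIN RESULTS

### A. One Fitted Chain for All Codebooks with Small Cells

**Theorem 1:** Let $1\le a\le S$ and $\Lambda=n/(Sa)\ge3$. In Model A, for every $M$, and in Model B,

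$$\Big\|\max_{(\phi,\psi)\in\mathcal C_a}\big|G_{\mathbf Q}(\psi\mid\phi)-G_{\mathbf P}(\psi\mid\phi)\big|\Big\|_{\rm rms}\le C\left(\frac{D}{n\log\Lambda}+\frac{\log^3n}{\Lambda^{1/12}}\right).\tag{9}$$

For example, fix $\delta,\varepsilon\in(0,1)$ and take $a=\lfloor S^{1-\delta}\rfloor$, $D=S^2$, and $n=\lceil C'S^2/(\delta\varepsilon\log S)\rceil$ with $C'$ a large constant. For large $S$ we have $\Lambda\ge S^{\delta/2}$, and the right side of (9) is at most $\varepsilon$. In Model B, one fitted chain therefore gives the entropy rates of all processes $\phi(Z_t)$ whose cells have at most $S^{1-\delta}$ states.

The maximum in (9) is inside the expectation, so the codebook may be selected after seeing the data. The theorem needs no reversibility, no lower bound on transition probabilities, and no stability of the prediction filter.

### B. Sample Complexity of Directed Information

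Let $\mathcal M_p$ be the class of stationary order-$k$ Markov sources with $K$ streams of $p$ symbols, whose state chain has mixing time at most $p^{K-1}$. For either DI or TE, let $n^*(\varepsilon)$ be the least $n$ for which some estimator based on $Z_0,\dots,Z_n$ has root-mean-square error at most $\varepsilon$ throughout $\mathcal M_p$.

**Theorem 2:** Fix $1\le k<K$. There are positive constants $c,C,\varepsilon_0,p_0$, depending only on $K$ and $k$, such that for $p\ge p_0$ and $p^{-1/12}\le\varepsilon\le\varepsilon_0$, both DI and TE satisfy

$$c\,\frac{p^{K(k+1)}}{\varepsilon\log p}\le n^*(\varepsilon)\le C\,\frac{p^{K(k+1)}}{\varepsilon\log p}.\tag{10}$$

The upper bound is attained by substituting $G_{\mathbf Q}$ in (4), simultaneously for all ordered pairs of streams.

For a first-order pair the answer is $p^4/(\varepsilon\log p)$. The commonly used truncation $I(X_{-1};Y_0\mid Y_{-1})$ of TE depends on a table with only $p^3$ cells. The extra power of $p$ in the lower bound comes from the hidden memory of the target.

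*Remark:* The proof of the upper bound covers two further cases, for the same range of $\varepsilon$. In Model A, $O(p^4/(\varepsilon\log p))$ realizations suffice for the per-frame DI of a nonstationary first-order pair, whatever its length. In Model B, suppose that the next frame of a pair depends on one past symbol of $X$ and on any fixed number $k$ of past symbols of $Y$. Then $S=p^{k+1}$, $a=p$, and $D=p^{k+3}$, and $O(D/(\varepsilon\log p))$ frames suffice if the mixing time is at most $p$.

### C. Comparison with Shrinkage

Let $K=2$ and $k=1$. Let $\hat P$ be the empirical pair law of the record, with the transition $(Z_n,Z_0)$ added so that its marginals agree. The Markov version of the shrinkage estimator of [5] and [9] is

$$Q^\lambda=\lambda\cdot\mathrm{uniform}+(1-\lambda)\hat P,\qquad0\le\lambda\le1.$$

Write $\mathrm{TE}(Q^\lambda)$ for the transfer entropy rate of the stationary chain with this pair law.

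**Theorem 3:** For every sufficiently large $p$, there is a source in $\mathcal M_p$ such that, for $p^3\le n\le p^4$,

$$E\sup_{0\le\lambda\le1}\mathrm{TE}(Q^\lambda)\le\mathrm{TE}-\frac1{48}\log\frac{p^4}n+C.\tag{11}$$

This covers every rule for selecting $\lambda$, including rules that know the source. At $n=\lfloor p^4/\sqrt{\log p}\rfloor$, every such rule has error tending to infinity. By Theorem 2, the error of our estimator tends to zero at the same sample size.

## VI. CONCLUSION

For mixing Markov sources with more streams than frames of memory, DI and transfer entropy rates can be estimated from logarithmically fewer samples than parameters, and this saving is optimal. A single fitted chain achieves it for all codebooks with small cells.

Three questions remain open. We do not know the sample complexity when $k\ge K$, which includes general second-order pairs; the cells are then too large for (9) to give a sublinear bound. We have not treated errors below $p^{-1/12}$. Finally, we do not know whether the guarantee of (8) can be achieved in polynomial time.

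## APPENDIX A
## BIAS, FLUCTUATION, AND REPLACEMENT

Let $\eta(s)=-s\log s$. For $s,s'\in[0,1]$ and $0<\zeta\le1$,

$$\eta(s)\le s\log\frac1\zeta+\zeta,\qquad|\eta(s)-\eta(s')|\le|s-s'|\log\frac e\zeta+\zeta.\tag{12}$$

The first inequality holds because $\eta(s)-s\log(1/\zeta)=\zeta\eta(s/\zeta)\le\zeta$. The second follows from the first, since concavity gives $|\eta(s)-\eta(s')|\le\max\{\eta(|s-s'|),|s-s'|\}$.

A test contains at most $2L$ entropies, each on at most $S^{2L}$ points, and channels contract $\ell_1$ distance. Taking $\zeta=1/(nS^{2L})$ and using $S\le n$, we obtain

$$\Delta(P,Q)\le\Omega(\|P-Q\|_1),\qquad\Omega(s):=C_0L^2\Big(s+\frac1n\Big)\log n,\tag{13}$$

for an absolute constant $C_0$.

In Propositions 1 and 2, $\tilde P_N$ is the empirical law of $N$ independent draws from a pair law $P$.

**Proposition 1:** Suppose that $P$ has at most $D$ positive entries. For every test $f$ there is a measurable function $\rho:(0,\infty)\to[0,D]$ such that, for all $N\ge1$,

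$$f(P)-Ef(\tilde P_N)=\int_0^\infty e^{-Nr}\rho(r)\,dr.\tag{14}$$

Consequently,

$$0\le f(P)-\sum_jc_jEf(\tilde P_{jm})\le\frac{D}{md^2}\le\frac{CD}{n\log\Lambda}.\tag{15}$$

*Remark:* This bound does not grow with the number of terms in (6). That is why long memory costs nothing in the leading term of (9).

For channels $A$ and $A'$, let $H(P;A,A')$ be the joint entropy of their outputs when they act independently on the two coordinates of a pair with law $P$.

**Proposition 2:** For $N\ge Sa$, with the supremum taken over admissible channels,

$$\Big\|\sup_{A,A'}\big|H(\tilde P_N;A,A')-EH(\tilde P_N;A,A')\big|\Big\|_{\rm rms}\le C\Big(\frac{Sa}N\Big)^{1/4}\log^2N+2L\sqrt{\frac SN}\,\log S.\tag{16}$$

**Proposition 3:** Let $\mathbf P$ and $\mathbf Q$ be Markov chains on $[S]$, with pair laws $P_t,Q_t$ and marginals $\pi_t,\pi'_t$. For every $(\phi,\psi)\in\mathcal C_a$,

$$|G_{\mathbf P}(\psi\mid\phi)-G_{\mathbf Q}(\psi\mid\phi)|\le\frac1M\sum_{t=1}^M\Big[\Delta(P_t,Q_t)+\Omega(\|\pi_{t-1}-\pi'_{t-1}\|_1)\Big]+\frac{\log S}L.\tag{17}$$

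## APPENDIX B
## DERIVATIONS

### Proof of Proposition 1

Let $w\ge0$ be a function on $[S]^2$, with mean $q_w=E_Pw$. For $r>0$ define

$$s_w(r)=\sup\{s>0:E_Pe^{-w/s}\le e^{-r}\},\qquad\rho_w(r)=\frac{q_w}r-s_w(r),$$

with $\sup\emptyset=0$. Jensen's inequality gives $s_w(r)\le q_w/r$, so $\rho_w\ge0$.

For $x\ge0$ we have

$$x\log x=\int_0^\infty\big(e^{-\sigma x}-1+x(1-e^{-\sigma})\big)\frac{d\sigma}{\sigma^2}.$$

Indeed, both sides are continuous, vanish at $0$ and $1$, and have second derivative $1/x$. Apply this identity to $q_w$ and to the sample mean $\bar w$ of $w$, and substitute $\sigma=N/s$. This gives

$$\begin{aligned}\eta(q_w)-E\eta(\bar w)&=\frac1N\int_0^\infty\Big[(E_Pe^{-w/s})^N-e^{-Nq_w/s}\Big]ds\\&=\int_0^\infty\!\!\int_0^\infty e^{-Nr}\,\mathbf 1\{e^{-q_w/s}<e^{-r}<E_Pe^{-w/s}\}\,dr\,ds.\end{aligned}$$

The function $s\mapsto E_Pe^{-w/s}$ is continuous and nondecreasing. For fixed $r$, the indicator therefore equals one exactly when $s_w(r)<s<q_w/r$. By Tonelli's theorem,

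$$\eta(q_w)-E\eta(\bar w)=\int_0^\infty e^{-Nr}\rho_w(r)\,dr.\tag{18}$$

We need two properties of $\rho_w$.

First, it is positively homogeneous and subadditive in $w$. Homogeneity is immediate. Suppose that $s$ and $s'$ satisfy the defining inequality for $w$ and $w'$, respectively. The function $(w+w')/(s+s')$ is a convex combination of $w/s$ and $w'/s'$. By convexity of the exponential, $s+s'$ satisfies the defining inequality for $w+w'$. Thus $s_{w+w'}\ge s_w+s_{w'}$. If one of the two defining sets is empty, the same conclusion follows from monotonicity in $w$.

Second, if $w$ is the indicator of a single pair, then $\rho_w\le\mathbf 1\{q_w>0\}$. This is clear when $q_w\le r$. Otherwise put $s=q_w/r-1>0$. Since $1-e^{-1/s}\ge1/(1+s)$,

$$E_Pe^{-w/s}=1-q_w(1-e^{-1/s})\le e^{-q_w/(1+s)}=e^{-r}.$$

Hence $s_w(r)\ge q_w/r-1$, as required.

Now fix a test. For each value $o$ of $(U,V_i)$, let $w_o(z,z')$ be its conditional probability given $(z,z')$, and put $\rho_i=\sum_o\rho_{w_o}$. By (18), the entropy $H(U,V_i)$ exceeds the mean of its plug-in estimate by $\int e^{-Nr}\rho_i(r)\,dr$.

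The pair $(U,V_i)$ is obtained by merging values of $(U,V_{i+1})$, so subadditivity gives $\rho_i\le\rho_{i+1}$. Expanding each $w_o$ in indicators and using $\sum_ow_o=1$ gives $\rho_i\le D$. Therefore

$$\rho=\sum_{i=0}^{\ell-1}(\rho_{2i+1}-\rho_{2i})$$

satisfies $0\le\rho\le\rho_{2\ell-1}\le D$. This proves (14).

By (7), the difference in (15) equals $\int_0^\infty e^{-mr}h(e^{-mr})\rho(r)\,dr$. This lies between $0$ and $(D/m)\int_0^1h=D/(md^2)$. The last inequality in (15) follows from $m\ge n/(4d)$ and $d\ge(\log\Lambda)/44$. ∎

### Proof of Proposition 2

*Step 1: representing channels by measures.* Discard outputs that have probability zero under every input. For each remaining output $u$ of $A$, put

$$\alpha_u=\max_zA(u\mid z),\qquad x_u=A(u\mid\cdot)/\alpha_u\in[0,1]^S.$$

Let $\mu=\sum_u\alpha_u\delta_{x_u}$. Every coordinate of $\int x\,d\mu$ equals $1$. Each $x_u$ has an entry equal to $1$, so $\mu$ has total mass at most $S$. Define $\nu$ from $A'$ in the same way. For any pair law $P'$, viewed as a matrix,

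$$H(P';A,A')=\Psi(P';\mu,\nu)+E_{P'}[b(Z)+b'(Z')],\qquad\Psi(P';\mu,\nu)=\iint\eta(x^\top P'y)\,d\mu(x)\,d\nu(y).$$

Here $b(z)=\sum_uA(u\mid z)\log(1/\alpha_u)$, and $b'$ is defined likewise.

We have $0\le b(z)\le H(A(\cdot\mid z))\le L\log S$. Each empirical marginal has root-mean-square $\ell_1$ error at most $\sqrt{S/N}$. The terms $b$ and $b'$ therefore contribute at most the last term of (16). It remains to bound

$$\mathrm{Dev}(\mu,\nu)=\Psi(\tilde P_N;\mu,\nu)-E\Psi(\tilde P_N;\mu,\nu).$$

Call a finitely supported nonnegative measure on $[0,1]^S$ *balanced* if its mass is at most $2S$ and every coordinate of its first moment is at most $2$. For balanced $\mu,\nu$ and any pair law $P'$, put $g(x)=\int\eta(x^\top P'y)\,d\nu(y)$. By (12) with $\zeta=S^{-2}$,

$$0\le g\le4\log S+1,\qquad\int g\,d\mu\le8\log S+4,\qquad\text{and hence}\quad\int g^2d\mu\le C\log^2S.\tag{19}$$

*Step 2: reduction to a finite class.* Let $\kappa=\lceil3\log(4S)\sqrt{N/(Sa)}\rceil$, and fix the sample. If $A$ is not deterministic, it is local. In that case take independent Poisson variables $N_u$ with means $\kappa\alpha_u$, and set

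$$\tilde\mu=\frac1\kappa\sum_uN_u\delta_{x_u}.$$

Since $2^s-1\le s$ on $[0,1]$, we have $E\,2^{\sum_uN_ux_u(z)}\le e^\kappa$ for each $z$. A given coordinate of $\int x\,d\tilde\mu$ thus exceeds $2$ with probability at most $(e/4)^\kappa\le1/(4S)$. If no coordinate exceeds $2$, the mass is at most $2S$, because each atom has an entry equal to $1$. So $\tilde\mu$ is balanced with probability at least $3/4$.

For every $P'$, the difference $\Psi(P';\tilde\mu,\nu)-\Psi(P';\mu,\nu)$ has mean zero and variance $\kappa^{-1}\int g^2d\mu$. Apply this to the observed empirical law, and also average it over an independent copy of that law. By (19), the mean of $|\mathrm{Dev}(\tilde\mu,\nu)-\mathrm{Dev}(\mu,\nu)|$ over the Poisson variables is at most $C\kappa^{-1/2}\log S$. By Markov's inequality, some balanced realization of $\tilde\mu$ changes Dev by at most four times this amount.

Fix that realization. Then treat $\nu$ in the same way if $A'$ is not deterministic. Measures that come from deterministic channels are left unchanged.

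Next, round the entries of all atoms down to multiples of $N^{-3}$. The measures remain balanced, and each $x^\top P'y$ changes by at most $2N^{-3}$. By (12) with $\zeta=N^{-3}$, and since $S\le N$, this changes Dev by at most $CN^{-1}\log N$.

Each resulting measure lies in a fixed class $\mathcal N$ of balanced measures, which has two parts. One part consists of the at most $S^S$ measures of deterministic channels. In the other part, each measure is a sum of at most $2\kappa S$ atoms of mass $1/\kappa$, located at grid vectors with at most $a$ nonzero entries. This is where locality is used. There are at most $(S(N^3+1))^a$ such vectors, so

$$\log|\mathcal N|\le C\kappa Sa\log N.$$

We have shown that, for every sample,

$$\sup_{A,A'}|\mathrm{Dev}(\mu,\nu)|\le\max_{\mathcal N\times\mathcal N}|\mathrm{Dev}|+\frac{C\log S}{\sqrt\kappa}+\frac{C\log N}N.\tag{20}$$

*Step 3: concentration.* Fix $\mu,\nu\in\mathcal N$. Replacing one observation $(z_1,z_2)$ by $(z_3,z_4)$ changes $x^\top\tilde P_Ny$ by at most

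$$\frac{x(z_1)y(z_2)+x(z_3)y(z_4)}N.$$

The integral of this bound against $\mu\otimes\nu$ is at most $8/N$. By (12) with $\zeta=1/(NS^2)$, the change in $\Psi$ is at most $CN^{-1}\log N$. The bounded differences inequality [17] gives

$$\Pr\{|\mathrm{Dev}(\mu,\nu)|>s\}\le2\exp(-cNs^2/\log^2N).$$

Take a union bound and integrate the tail to obtain

$$\Big\|\max_{\mathcal N\times\mathcal N}|\mathrm{Dev}|\Big\|_{\rm rms}\le C\log N\sqrt{\frac{\kappa Sa\log N}N}\le C\Big(\frac{Sa}N\Big)^{1/4}\log^2N.$$

The other terms of (20) satisfy the same bound. ∎

### Proof of Proposition 3

Put $O_t=\phi(Z_t)$, $R_t=\psi(Z_t)$, and $O_i^j=(O_i,\dots,O_j)$.

*Step 1: blocks.* Split $1,\dots,M$ into consecutive blocks of length $L$, the last possibly shorter. In a block $s+1,\dots,s+\ell$, replace each term $H(R_t\mid O_0^{t-1})$ by $H(R_t\mid O_s^{t-1})$. Since $R_t$ is a function of $O_t$, the block sum increases by

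$$\sum_{t=s+1}^{s+\ell}I(R_t;O_0^{s-1}\mid O_s^{t-1})\le I(O_{s+1}^{s+\ell};O_0^{s-1}\mid O_s)\le H(Z_s)\le\log S.$$

The middle inequality holds because the past and future are independent given $Z_s$. The first block does not change. For either chain, (3) therefore increases by an amount in $[0,(\log S)/L]$. It remains to compare the modified sums within one block, whose times we relabel $0,\dots,\ell$.

*Step 2: replacing one transition at a time.* Choose transition matrices for $\mathbf Q$, filling in the rows of zero-probability states arbitrarily. Let $\tilde Q_j$ be the pair law with first marginal $\pi_{j-1}$ and the $j$th transition matrix of $\mathbf Q$. Then

$$\|\tilde Q_j-Q_j\|_1=\|\pi_{j-1}-\pi'_{j-1}\|_1.$$

For $1\le j\le\ell$, let $\Gamma_j$ be the value of $\sum_{t=1}^\ell H(R_t\mid O_0^{t-1})$ for the chain that follows $\mathbf P$ through time $j$ and uses the matrices of $\mathbf Q$ afterward. Let $\Gamma_0$ be the value for $\mathbf Q$. Note that $\Gamma_\ell$ is the value for $\mathbf P$.

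For each $j$, define a test $f_j$ on $(Z_{j-1},Z_j)$ as follows. Generate $U=O_0^{j-1}$ from its conditional law under $\mathbf P$ given $Z_{j-1}$. For a zero-probability state $z$, use the constant sequence $\phi(z)$. From $Z_j$, run the matrices of $\mathbf Q$ and set

$$V_{2i}=O_j^{j+i-1},\qquad V_{2i+1}=(O_j^{j+i-1},R_{j+i}),\qquad0\le i\le\ell-j.$$

Each $V_i$ is a function of the next. The channels to $V_0$ and $V_1$ are deterministic. The variable $U$ contains $\phi(Z_{j-1})$, and each $V_i$ with $i\ge2$ contains $\phi(Z_j)$, so these channels are local. All of them have at most $S^L$ outputs. Hence $f_j\in\mathcal F$.

The terms with $t<j$ are the same in $\Gamma_j$ and $\Gamma_{j-1}$. By the Markov property, the remaining terms of $\Gamma_j$ sum to $f_j(P_j)$. Those of $\Gamma_{j-1}$ sum to $f_j(\tilde Q_j)$ when $j\ge2$. When $j=1$ they sum to $f_1(Q_1)$, because then $U=\phi(Z_0)$ under either chain. By (13),

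$$|\Gamma_j-\Gamma_{j-1}|\le\Delta(P_j,Q_j)+\Omega(\|\pi_{j-1}-\pi'_{j-1}\|_1).$$

Summing over $j$ and over the blocks proves (17). ∎

### Proof of Theorem 1

Put $\gamma=\Lambda^{1/12}$, so that $L\le2\gamma$. Define

$$e_t=\sup_{f\in\mathcal F}|\hat F_t(f)-f(P_t)|,\qquad\delta_t=\|\hat\pi_t-\pi_t\|_1.$$

Every sample size $N=jm$ used in the procedure satisfies $Sa\le N\le n$ and $Sa/N\le4d/\Lambda\le C\gamma^{-12}\log n$.

*Model A.* Apply Proposition 2 to the at most $2L$ entropies in a test. This gives

$$\Big\|\sup_f|f(\hat P_{t,N})-Ef(\tilde P_N)|\Big\|_{\rm rms}\le C\gamma^{-2}\log^3n,\tag{21}$$

where $\tilde P_N$ is drawn from $P_t$. Together with (7) and (15), this yields

$$\|e_t\|_{\rm rms}\le\frac{CD}{n\log\Lambda}+\frac{C\log^3n}\gamma.\tag{22}$$

Also $\|\delta_t\|_{\rm rms}\le\sqrt{S/n}\le\gamma^{-6}$.

*Model B.* From any state in the support of $\pi$, the total variation distance to $\pi$ after $t$ steps is at most $2^{-\lfloor t/a\rfloor}$ [15, Sec. 4.5]. Let $N_z$ count the visits to $z$ among $Z_0,\dots,Z_{N-1}$. Summing covariances gives

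$$\mathrm{Var}\,N_z\le2N\pi(z)\sum_{t\ge0}2^{-\lfloor t/a\rfloor}=4aN\pi(z).\tag{23}$$

The empirical marginal therefore has root-mean-square $\ell_1$ error at most $2\sqrt{Sa/N}$. In particular, $\|\delta_t\|_{\rm rms}\le2\gamma^{-6}$.

Following [2], take independent variables $\xi_{z,i}\sim T(z,\cdot)$, and generate the chain by letting its $i$th visit to $z$ be followed by $\xi_{z,i}$. Separately, draw $N$ independent states from $\pi$, with counts $N'_z$, and pair the $i$th occurrence of $z$ with the same $\xi_{z,i}$. This produces $N$ independent draws from the pair law. The two empirical pair laws differ in $\ell_1$ by at most $N^{-1}\sum_z|N_z-N'_z|$, whose root mean square is at most $3\sqrt{Sa/N}$.

By (13), passing from one empirical law to the other changes all tests simultaneously by at most $C\gamma^{-4}\log^2n$ in root mean square. Hence (21) and (22) hold in Model B as well.

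*The fitted chain.* By maximal coupling, there is a kernel that takes $\pi_t$ to $\hat\pi_t$ and changes the state with probability $\delta_t/2$. Apply the appropriate kernel to each coordinate of $P_t$. The result is feasible in (8) and lies within $\ell_1$ distance $\delta_{t-1}+\delta_t$ of $P_t$. The minimum in (8) is therefore at most $e_t+\Omega(\delta_{t-1}+\delta_t)$, and so

$$\Delta(P_t,Q_t)\le2e_t+\Omega(\delta_{t-1}+\delta_t).$$

Substitute this in (17), whose right side does not depend on $(\phi,\psi)$. In Model B all summands are equal, and we let $M\to\infty$. The $\Omega$ terms have root mean square at most $C\gamma^{-4}\log n$, and $(\log S)/L\le(\log n)/\gamma$. Now (22) and Minkowski's inequality give (9). ∎

### Proof of Theorem 2

In this proof, constants may depend on $K$ and $k$.

*Upper bound.* Take $S=p^{Kk}$, $D=p^{K(k+1)}$, and $a=p^{K-1}$. Because $k<K$, all the codebook pairs in (4) belong to $\mathcal C_a$. Let $n=\lceil C_1D/(\varepsilon\log p)\rceil$ with $C_1\ge1$. For large $p$,

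$$\Lambda=\frac{np}D\ge\frac p{\varepsilon\log p}\ge\sqrt p.$$

The first term of (9) is at most $C\varepsilon/C_1$. Since $\varepsilon\ge p^{-1/12}$, the second term is $O(\varepsilon p^{-1/144}\log^4p)=o(\varepsilon)$. Choosing $C_1$ large proves the claim.

*Lower bound.* We use two results of Wu and Yang [27, Th. 1 and Prop. 1]. They concern estimating the entropy of a law on $B$ points from $n$ independent draws.

- If $n\ge CB/\log B$, every estimator has worst-case root-mean-square error at least $cB/(n\log B)$.
- If $n\ge CB$, the empirical entropy has root-mean-square error at most $C(B/n+\log B/\sqrt n)$.

Put $N=K(k+1)$ and $q=\lfloor p/(2k+3)\rfloor$. Let $\theta$ be any law on $[q]^N$, viewed as the law of $k+1$ frames $F_i=(x_i,y_i,w_i)$, $0\le i\le k$. We embed $\theta$ in a source.

Each symbol of the source consists of a *phase* in $\{0,\dots,2k+2\}$, common to all streams, and a *value* in $[q]$. Phase $0$ repeats with probability $1/2$ and otherwise advances to phase $1$. The other phases advance cyclically. Each cycle uses a fresh draw from $\theta$, displayed as follows. Every value not listed equals $1$.

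| Phase | Values |
|---|---|
| $1$ | $Y$ shows $x_0$ |
| $2+i$, for $0\le i\le k$ | $(X,Y,W)$ shows $F_i$ |
| $k+2+i$, for $1\le i\le k$ | $Y$ shows $x_i$ in the TE version and $1$ in the DI version |

Both versions are Markov of order $k$. The frame $F_0$ is drawn given $x_0$, and $F_i$ is drawn given the preceding $i\le k$ frames. In the last row, $x_i$ appeared exactly $k$ frames earlier.

The phase chain is irreducible and aperiodic, and it does not depend on $p$ or $\theta$. Two copies of the source can be coupled once both are in phase $0$, and their states agree $k$ steps later. The mixing time is thus bounded in terms of $k$, so the stationary source belongs to $\mathcal M_p$ for large $p$.

Each nonzero phase has probability $1/(2k+4)$. Phases are visible in every stream, and different cycles use independent draws. Up to a constant independent of $\theta$, each term of (1) and (2) is therefore $1/(2k+4)$ times a sum over phases of conditional entropies of coordinates of $\theta$. We identify the summands that involve all $N$ coordinates.

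In the TE version, the first term of (2) contains $H(x_k\mid\text{all other coordinates})$, from the last phase. Its other summands omit $x_k$. In the second term of (2), the last $k$ phases contribute zero, and the remaining summands omit $x_k$.

In the DI version, the first term of (1) never involves $x_k$. The second term contains $H(y_k\mid\text{all other coordinates})$, from phase $k+2$, and its other nonzero summands omit $x_k$.

In the respective versions, it follows that

$$(2k+4)\,\mathrm{TE}=H(\theta)+\Sigma_1(\theta),\qquad(2k+4)\,\mathrm{DI}=-H(\theta)+\Sigma_2(\theta).\tag{24}$$

Here each $\Sigma_i$ is a known constant plus a signed sum of a bounded number of entropies, each involving at most $N-1$ coordinates.

Let $n=\lfloor c_1q^N/(\varepsilon\log q)\rfloor$, and suppose that $n^*(\varepsilon)\le n$. A stationary record $Z_0,\dots,Z_n$ meets at most $n$ cycles, so it can be simulated from $n$ independent draws from $\theta$. Estimate the rate from this record, and estimate $\Sigma_i$ by empirical entropies. By (24), this estimates $H(\theta)$ with root-mean-square error at most

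$$(2k+4)\varepsilon+C\Big(\frac{q^{N-1}}n+\frac{\log q}{\sqrt n}\Big)\le(2k+5)\varepsilon$$

for large $p$ and every $\theta$.

If $\varepsilon_0$ is small relative to $c_1$, the lower bound of [27] applies with $B=q^N$. It says that the worst-case error is at least $c\varepsilon/(Nc_1)$. This is a contradiction when $c_1$ is small. Hence $n^*(\varepsilon)>n$, which proves the lower bound in (10). ∎

### Proof of Theorem 3

Use the TE version of the source above, with $K=2$, $k=1$, $q=\lfloor p/5\rfloor$, and $\theta$ uniform. Only the last phase contributes to the difference in (2), so $\mathrm{TE}=\frac16\log q$.

For a stationary first-order chain with pair law $Q$, the entropy rate of $Y$ is at most $H(Y_1)$ and at most $H(Z_1\mid Z_0)$. Thus $\mathrm{TE}(Q)$ is bounded above by each of

$$I_1(Q)=I(Y_1;Z_0),\qquad I_2(Q)=H(X_1\mid Y_1,Z_0).$$

Conditioning on the component of the mixture $Q^\lambda$ gives

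$$I_1(Q^\lambda)\le(1-\lambda)I_1(\hat P)+\log2,\qquad I_2(Q^\lambda)\le\lambda\log p+(1-\lambda)I_2(\hat P)+\log2.$$

Average these bounds with weights $7/8$ and $1/8$ to obtain

$$\sup_\lambda\mathrm{TE}(Q^\lambda)\le\max\Big\{\frac{\log p}8,\ \frac{7I_1(\hat P)+I_2(\hat P)}8\Big\}+\log2.\tag{25}$$

Let $r$ be the number of complete phase excursions $0,1,2,3,4,0$ in the record, and put $\beta=r/(n+1)$. Let $\hat H$ and $\hat I$ refer to the empirical law of the corresponding $r$ draws from $\theta$. Set $\xi=3\log q-\hat H(x_0,y_0,y_1)\ge0$, with $\xi=0$ if $r=0$. When $r\ge1$,

$$\hat I(y_0;x_0)+\hat I(y_1;x_0,y_0)\le\xi,\qquad\hat H(x_1\mid x_0,y_0,y_1)\le\log(n/q^3)+\xi.$$

Classify the transitions counted in $\hat P$ into seven types: the five steps of a complete excursion, repetitions of phase $0$, and at most nine leftover transitions. Conditioning on the type costs at most $\log7$ in either $I_1$ or $I_2$. The leftovers contribute at most $9(\log p)/(n+1)$.

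Among the other types, only the steps $1\to2$, $2\to3$, and $3\to4$ contribute to $I_1$, and the last of these contributes at most $\beta\log q$. Only the step $2\to3$ contributes to $I_2$. Hence

$$I_1(\hat P)\le\beta(\xi+\log q)+C,\qquad I_2(\hat P)\le\beta\big(\xi+\log(n/q^3)\big)+C.$$

Given the phases, the $r$ draws are independent and uniform. Bounding relative entropy by the chi-squared divergence gives $E[\xi\mid r]\le q^3/r$ for $r\ge1$, so $E[\beta\xi]\le1$. Also, $r$ is at most the number of visits to phase $1$. Applying (23) to the phase chain gives $E(\beta-\frac16)_+\le C/\sqrt n$.

Put $b=\log q-\frac18\log(q^4/n)$. For $p^3\le n\le p^4$ we have $\frac78\log q\le b\le C\log p$. In particular, $\frac18\log p\le b/6+C$. The right side of (25) is therefore at most

$$\frac b6+b\Big(\beta-\frac16\Big)_++\beta\xi+C.$$

Its expectation is at most $b/6+C=\mathrm{TE}-\frac1{48}\log(q^4/n)+C$. Since $q\ge p/10$, this proves (11). ∎
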